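\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,tikz,algorithm,algpseudocode,parskip}
\usepackage[margin=25mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\m}[1]{\mathbf{#1}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\diag}{diag}

\title{Orthogonal Tensor Networks That Decompose Every Tensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Halaseh, Muller and Robeva proposed networks of orthogonally decomposable tensors as an analogue of the singular value decomposition, and asked for the simplest such networks that decompose every tensor of a given size. We determine their size up to an additive error that does not depend on the dimension. The least number of orthogonally decomposable $n\times n\times n$ tensors in a network that decomposes every real tensor of order $d$ and dimension $n$ is $\frac{4n^d}{(n-1)(3n+4)}+O(d^2)$. If the tensors at the vertices must be symmetric, it is $\frac{2n^d}{(n-1)(n+2)}+O(d^2)$. In both cases the main term is the parameter count, a single explicit graph serves for all tensors, and the decomposition can be computed in randomized polynomial time. We also show that an arbitrary tensor network can be replaced by an orthogonal one with nearly the same number of parameters, provided its cores are large.
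\end{abstract}

{\small Keywords: Orthogonally decomposable tensors, Tensor networks, Singular value decomposition, Rank extractors

MSC2020 Subject Classification: 15A69, 15A23, 15B10}

\section{Introduction}

The singular value decomposition writes every $n\times n$ matrix in terms of orthonormal bases and scalar coefficients. It uses exactly $n^2$ parameters, and it can be computed efficiently. Its most direct generalization gives the orthogonally decomposable (odeco) tensors. These are easy to decompose \cite{AGHKT,Kolda} and form a real algebraic variety \cite{BDHR}, but they depend on only $O(dn^2)$ parameters, whereas a tensor of order $d$ has $n^d$ entries. The basis-aligned two-orthogonal tensors form a larger class, whose dimension was recently shown by Ribot \cite{Ribot} to be $n^{d-1}+d\binom n2$. The higher-order SVD \cite{HOSVD} and the tensor train decomposition \cite{Oseledets} apply to all tensors, but their cores are not odeco, and for a general tensor the largest core is about as large as the tensor itself.

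Halaseh, Muller and Robeva \cite{HMR} proposed to place odeco tensors, which they call carriages, at the vertices of a tensor network. They gave decomposition algorithms for trains, and Semnani and Robeva \cite{SR} found equations for trains of length two. The stated aim of \cite{HMR} is a structured decomposition of \emph{all} tensors, which trains cannot provide. Problem 9 of that paper asks for the simplest orthogonal tensor networks that decompose every tensor of a given size.

We answer this question, taking the number of carriages as the measure of simplicity. Let $N(n,d)$ be the least number of $n\times n\times n$ carriages in a network that decomposes every tensor in $(\R^n)^{\otimes d}$. Define $N^{\rm sym}(n,d)$ in the same way with symmetric carriages. We prove that for all $n\ge2$ and $d\ge3$,
\[
N(n,d)=\frac{4n^d}{(n-1)(3n+4)}+O(d^2),\qquad
N^{\rm sym}(n,d)=\frac{2n^d}{(n-1)(n+2)}+O(d^2),
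\]
with absolute implied constants (cf.\ Theorem \ref{thm:main}). For example, every real $n\times n\times n$ tensor is a network of $\frac43n+O(1)$ odeco tensors, and almost every one needs that many. The decompositions are exact, there are no exceptional tensors, and they can be computed in polynomial time.

It is not hard to come within a constant factor of these numbers (cf.\ Section \ref{sec:sums}). To remove the factor we must overcome two difficulties. First, nearly all carriages lie deep inside the network, and essentially none of their parameters may be redundant. A similar question arises for quantum circuits. There, Haferkamp et al.\ \cite{HFKEY} proved that the rank of the Jacobian grows linearly with the depth, and Wierichs, Kottmann and Killoran \cite{WKK} gave numerical evidence that certain brick wall circuits attain the parameter count. Second, a Jacobian of full rank yields only an open set of real tensors. The usual way of passing from there to all tensors doubles the size \cite{BT}. The doubling is avoided if the Jacobian is surjective at a point that is mapped to zero. Buczy\'nski and Micha\l{}ek \cite{BM} use this principle to show that the maximal CP rank of an $n\times n\times n$ tensor is $n^2/3+O(n^{3/2})$, and we use it as well.

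Our construction meets both difficulties with a periodic network. We couple $O(d)$ long tensor trains to one another, and show that the contraction map has injective differential at a point where all periods are equal (cf.\ Section \ref{sec:strip}). At this point the network computes a power of a matrix, so taking the commutator with that matrix sends it to zero. The commutator loses no tangent directions. A Vandermonde-type map, adapted from the rank extractors of \cite{GR,FS}, then carries the tangent space onto $(\R^n)^{\otimes d}$. Both linear maps need only $O(d^2)$ carriages (cf.\ Section \ref{sec:small}). Section \ref{sec:all} assembles these parts, gives the algorithm, and applies the result to symmetric tensors and to arbitrary tensor networks. Section \ref{sec:end} lists open problems.

\section{Background}

Here we fix notation and prove the lower bound. Throughout, $n\ge2$, and all constants in $O(\cdot)$ are absolute.

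\subsection{Tensors}

We write $[n]=\{0,\dots,n-1\}$ and regard a $d$-tensor $\mathcal T\in(\R^n)^{\otimes d}$ as a function on $[n]^d$. Base-$n$ digits identify $[n]^d$ with $[n^d]$. Thus a linear map $(\R^n)^{\otimes \ell}\to(\R^n)^{\otimes d}$ is both an $n^d\times n^\ell$ matrix and a $(d+\ell)$-tensor. The standard basis vectors are $\m e_i$, and the \textbf{copy tensor} of order $k$ is $\sum_i\m e_i^{\otimes k}$. A property holds for \textbf{generic} points of an irreducible variety if it holds on a nonempty Zariski-open subset.

\subsection{Orthogonal Tensor Networks}

A \textbf{carriage} is a tensor $\sum_{i\in[n]}\lambda_i\,\m a_i\otimes\m b_i\otimes\m c_i$, where $\{\m a_i\}$, $\{\m b_i\}$, $\{\m c_i\}$ are orthonormal bases of $\R^n$ and $\lambda_i\in\R$. It is \textbf{symmetric} if $\m a_i=\m b_i=\m c_i$. The coefficients may vanish, so smaller ranks and smaller edge dimensions are included by padding with zeros.

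A \textbf{diagram} is a finite graph with all vertices of degree three and with an ordered list of $d$ dangling edges. Loops and parallel edges are allowed, although they can be avoided (cf.\ Section \ref{sec:remarks}). Placing a carriage at each vertex and summing over the indices on the inner edges gives a $d$-tensor, the \textbf{contraction} of the network. The diagram \textbf{decomposes} $\mathcal T$ if $\mathcal T$ arises in this way.

\subsection{Counting Parameters}

Put
\[
c_n=\frac32\binom n2+n-1=\frac{(n-1)(3n+4)}4,\qquad
c_n^{\rm sym}=\binom n2+n-1=\frac{(n-1)(n+2)}2 .
\]
We treat the two cases together. The letter $c$ stands for $c_n$ if general carriages are allowed, and for $c_n^{\rm sym}$ if all carriages must be symmetric. In both cases $c\ge2$.

\begin{lemma}\label{lem:lower}
Let $L\subseteq(\R^n)^{\otimes d}$ be a subspace of dimension $D$. Almost every tensor in $L$ lies outside the closure of the set of contractions of networks with fewer than $D/c-d/3-1$ carriages.
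\end{lemma}

\begin{proof}
A diagram with $N$ vertices has $(3N+d)/2$ edges, including the dangling ones. The two bases $\m U,\m U'$ that meet on an inner edge enter the contraction only through the orthogonal matrix $\m U^\top\m U'$. We may also scale each coefficient vector to unit length and keep one overall scalar. The contractions therefore form a semialgebraic set of dimension at most
\begin{equation}\label{eq:count}
\frac{3N+d}2\binom n2+N(n-1)+1=Nc_n+\frac{dn(n-1)}4+1 .
\end{equation}
With symmetric carriages there is one basis per vertex, and the bound is $Nc_n^{\rm sym}+1$. Since $n(n-1)/4\le c_n/3$, in either case the dimension is less than $D$ when $N<D/c-d/3-1$. There are finitely many such diagrams, and taking the closure does not raise the dimension.
\end{proof}

\section{Small Networks for Sums and Linear Maps}\label{sec:small}

Let $\cost(\mathcal T)$ be the least number of \emph{symmetric} carriages in a network with contraction $\mathcal T$. Cost is subadditive under tensor products and contractions, and scalars can be absorbed into any carriage. The part of our network that does not depend on the input will come from the following problem.

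\begin{problem}\label{prob:small}
Given a $D$-dimensional space of tensors, find a linear map whose cost depends only on the orders involved, and which carries this space onto a prescribed space of dimension $D$.
\end{problem}

\subsection{Matrices and Sums}\label{sec:sums}

The constructions in the next lemma are elementary. Similar ones are familiar from the ZX-calculus, where copy tensors are called spiders \cite{CD} and diagrams are added by means of a control wire \cite{JPV}.

\begin{lemma}\label{lem:sum}
Vectors in $\R^n$ and $n\times n$ matrices have cost $O(1)$, and the copy tensor of order $k$ has cost $O(k)$. If $\mathcal A$ and $\mathcal B$ are $k$-tensors with $k\ge1$, then
\[
\cost(\mathcal A+\mathcal B)\le\cost(\mathcal A)+\cost(\mathcal B)+O(k).
\]
\end{lemma}

\begin{proof}
Subdivide one edge of the complete graph on four vertices, and attach a dangling edge to the new vertex. Put $\sum_iw_i\m e_i^{\otimes3}$ at that vertex and copy tensors at the other four. The contraction is the vector $\m w$.

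A symmetric matrix $\sum_i\sigma_i\m u_i\m u_i^\top$ is the carriage $\sum_i\m u_i^{\otimes3}$ contracted with the vector $\sum_i\sigma_i\m u_i$. A plane rotation is a product of two reflections, so an orthogonal matrix is a product of two symmetric matrices. By the polar decomposition, every matrix is a product of three. For $k\ge3$, the copy tensor of order $k$ is a train of $k-2$ copy tensors of order three.

For the sum, we may assume that $\mathcal A(a)\ne0$ and $\mathcal B(b)\neq0$ for some $a,b\in[n]^k$. Let $\m 1$ be the all-ones vector. The matrix $\m P_j=\m 1\m e_j^\top$ is idempotent, hence equal to $\m R\m D\m R^{-1}$ with $\m R$ real and $\m D$ diagonal. Consequently, a 3-tensor each of whose slices is $\m I$ or $\m P_j$ is a copy tensor with one matrix on each mode. It has cost $O(1)$. Call it a switch, and call the index of the slice its control.

On mode $i$ of $\mathcal A$ put a switch equal to $\m I$ for control $0$ and to $\m P_{a_i}$ otherwise. On mode $i$ of $\mathcal B$ put a switch equal to $\m P_{b_i}$ for control $0$ and to $\m I$ otherwise. Using copy tensors, feed the same index $z\in[n]^k$ to both tensors and the same control to all switches. The result is $\mathcal A(z)\mathcal B(b)$ for control $0$ and $\mathcal A(a)\mathcal B(z)$ for control $1$. Now contract the control with $\m e_0/\mathcal B(b)+\m e_1/\mathcal A(a)$.
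\end{proof}

Writing a tensor recursively as the sum of its $n$ slices shows that every $d$-tensor has cost $O(n^{d-2})$. This is the right order of magnitude, but a constant fraction of the carriages is spent on switches and copies. In what follows only $O(d^2)$ carriages will be spent in this way.

\subsection{Maps That Preserve Rank}

For $\ell,f\ge1$ and $\omega\in\R$, let $\m V_\omega$ be the $n^\ell\times n^f$ matrix with entries
\[
\m V_\omega(z,x)=\omega^{z+x}\,2^{zx},\qquad z\in[n^\ell],\ x\in[n^f].
\]
The next lemma solves Problem \ref{prob:small} in the form we need. Its second assertion is a two-sided version of the Cauchy--Binet argument of Gabizon and Raz \cite{GR} and Forbes and Shpilka \cite{FS}.

\begin{lemma}\label{lem:V}
We have $\cost(\m V_\omega)=O(\ell f)$. If $\m A\in\R^{D\times n^\ell}$ and $\m J\in\R^{n^f\times D}$ have rank $D$, then $\det(\m A\m V_\omega\m J)$ is a nonzero polynomial in $\omega$.
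\end{lemma}

\begin{proof}
In terms of the digits of $z$ and $x$,
\[
\m V_\omega(z,x)=\prod_i\omega^{z_in^i}\prod_j\omega^{x_jn^j}\prod_{i,j}2^{z_ix_jn^{i+j}} .
\]
This is a network with one copy tensor and one vector for each digit, and one matrix for each pair $(i,j)$. Lemma \ref{lem:sum} gives the cost.

By the Cauchy--Binet formula, with $I$ and $I'$ running over sets of size $D$,
\[
\det(\m A\m V_\omega\m J)=\sum_{I,I'}\det(\m A_{:,I})\,\det\big((2^{zx})_{z\in I,x\in I'}\big)\,\det(\m J_{I',:})\;\omega^{\sum_{z\in I}z+\sum_{x\in I'}x}.
\]
The middle determinant never vanishes. Otherwise a nonzero polynomial with at most $D$ terms would have the $D$ positive roots $2^z$, $z\in I$, contrary to Descartes' rule of signs.

Choose independent columns of $\m A$ greedily from the left. The $j$th chosen index is at most the $j$th index of any other column basis, so this is the unique column basis with least index sum. The same holds for the rows of $\m J$. Hence exactly one nonzero summand has the lowest degree in $\omega$.
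\end{proof}

\section{Coupled Orthogonal Tensor Trains}\label{sec:strip}

We now construct a network with few dangling edges, many carriages, and no redundant parameters. Fix $\ell\ge1$ and put
\[
k=6\ell,\qquad W=k+1,\qquad K=n^\ell .
\]

\subsection{The Strip}\label{sec:def}

We work with operators on $(\R^n)^{\otimes W}$. For an $n\times n$ matrix $\m B$, let $\m B^{(s)}$ denote $\m B$ acting on mode $s$. Let $\Diag_{st}(\m B)$ be the diagonal operator whose entry at $x\in[n]^W$ is $\m B(x_s,x_t)$. A \textbf{coupling} of modes $s<t$ is an operator
\begin{equation}\label{eq:gate}
\Diag_{st}(\m\Lambda\m Q\m\Lambda')\;\m E^{(s)}\,\m E'^{(t)},
\end{equation}
where $\m Q,\m E,\m E'\in SO(n)$, and $\m\Lambda,\m\Lambda'$ are invertible diagonal matrices with first entry $1$. It is the contraction, along their third modes, of the carriages
\[
\sum_i\lambda_i\,\m e_i\otimes\m E^\top\m e_i\otimes\m Q^\top\m e_i
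\qquad\text{and}\qquad
\sum_j\lambda'_j\,\m e_j\otimes\m E'^\top\m e_j\otimes\m e_j .
\]
So a coupling is an orthogonal train of length two, and $\m\Lambda\m Q\m\Lambda'$ is the diagonal-orthogonal-diagonal matrix attached to it in \cite{HMR}.

A \textbf{period} is a product of couplings, one for each pair $s<t$, taken from left to right in lexicographic order (cf.\ Figure \ref{fig:period}). A \textbf{strip} of length $m$ is a product of $m$ periods, all couplings having their own parameters. It has $mkW$ carriages, and its parameters form a manifold $\Theta_m$ of dimension $mkWc_n$. We write $\m G_m(\theta)$ for the product at $\theta\in\Theta_m$.

\begin{figure}[h]
\centering
\begin{tikzpicture}[xscale=0.9,yscale=0.55]
\foreach \y in {1,...,4} {\draw (0,-\y)--(7,-\y);}
\foreach \x/\ya/\yb in {1/1/2,2/1/3,3/1/4,4/2/3,5/2/4,6/3/4}{
\draw (\x,-\ya)--(\x,-\yb);
\node[circle,fill,scale=0.45] at (\x,-\ya) {};
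\node[circle,fill,scale=0.45] at (\x,-\yb) {};}
\end{tikzpicture}
\caption{The pattern of one period, drawn with four trains. Dots are carriages.}
\label{fig:period}
\end{figure}

The carriages on mode $s$ form a train, and we label them $(s,1),\dots,(s,mk)$. Carriage $(s,p)$ has coefficients $\m\Lambda_{s,p}$ and is followed by the matrix $\m E_{s,p}$. It is coupled to the $j$th of the other $k$ trains, where $j\equiv p \pmod k$.

Call $\theta$ \textbf{symmetric} if there are $\m U_{s,p}\in SO(n)$, with $\m U_{s,mk+1}=\m U_{s,1}$, such that
\[
\m E_{s,p}=\m U_{s,p}^\top\m U_{s,p+1},\qquad
\m Q=\m U_{s,p}^\top\m U_{t,p'}\ \text{ for the coupling of $(s,p)$ and $(t,p')$, $s<t$}.
\]
The symmetric carriages with bases $\m U_{s,p}$ and coefficients $\m\Lambda_{s,p}$ then contract to $\m U\m G_m(\theta)\m U^\top$, where $\m U=\bigotimes_s\m U_{s,1}$. If the $\m U_{s,1}$ are held fixed, the other bases are recovered by multiplying the $\m E_{s,p}$. The corresponding symmetric points therefore form a submanifold $\Theta_m^{\rm sym}\subset\Theta_m$ of dimension $mkWc_n^{\rm sym}-W\binom n2$. A symmetric point is \textbf{periodic} if $\m U_{s,p}$ and $\m\Lambda_{s,p}$ depend only on $s$ and on $p$ modulo $k$.

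\begin{problem}\label{prob:imm}
For $m$ as large as $K$, find a periodic symmetric point at which the differential of $\m G_m$ on $\Theta_m$ is injective.
\end{problem}

\subsection{An Independence Lemma}

Let $\rho_1,\dots,\rho_k:[n]\to\R$ be functions, and let $\xi_1,\dots,\xi_k$ be real numbers with sum zero. For $u\in[n]^k$ and $p\ge1$ define
\[
R_p(u)=\prod_{j=1}^p\rho_j(u_j),\qquad S_p(u)=\sum_{q=p}^{p+k-1}\xi_qR_q(u),
\]
where the subscripts of $\rho$, $\xi$ and $u$ are read modulo $k$.

\begin{lemma}\label{lem:key}
The following holds for generic $(\rho,\xi)$. If numbers $y_p$ and functions $F_p:[n]\to\R$ of mean zero satisfy
\begin{equation}\label{eq:rel}
\sum_{p=1}^{Kk}\big(y_pR_p(u)+F_p(u_p)S_p(u)\big)=0\qquad\text{for all }u\in[n]^k,
\end{equation}
then all $y_p$ and all $F_p$ vanish.
\end{lemma}

\begin{proof}
The assertion is that a matrix whose entries are polynomials in $(\rho,\xi)$ has full column rank. It is enough to verify this at one complex point with $\sum_q\xi_q=0$.

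Let $\zeta=\exp(2\pi\sqrt{-1}/K)$. Split $u$ into six consecutive blocks of $\ell$ digits, and let $v_\beta=\sum_{j=1}^\ell u_{(\beta-1)\ell+j}\,n^{j-1}\in\mathbb Z_K$ be the value of block $\beta$. Take
\[
\rho_{(\beta-1)\ell+j}(x)=\zeta^{xn^{j-1}},\qquad \xi_{3\ell}=1,\qquad \xi_{6\ell}=-1,
\]
and let the other $\xi_q$ with $1\le q\le k$ be zero. Then $R_{\beta\ell}=\zeta^{v_1+\dots+v_\beta}$ for $1\le\beta\le6$.

\emph{Reduction to one period.} Fix $h\in\mathbb Z_K$, and restrict \eqref{eq:rel} to the set where $v_1+\dots+v_6=h$. There $R_{p+k}=\zeta^hR_p$ and $S_{p+k}=\zeta^hS_p$, so
\begin{equation}\label{eq:one}
\sum_{p=1}^k\big(\hat y_pR_p+\hat F_p(u_p)S_p\big)=0,\qquad
\hat y_p=\sum_{i=0}^{K-1}\zeta^{hi}y_{p+ik},\quad \hat F_p=\sum_{i=0}^{K-1}\zeta^{hi}F_{p+ik}.
\end{equation}
By Fourier inversion, it suffices to show that $\hat y_p=0$ and $\hat F_p=0$ for every $h$.

Let $(\sigma_0,\dots,\sigma_5)$ range over $\mathbb Z_K^6$, put $\sigma_6=\sigma_0+h$, and substitute $v_\beta=\sigma_\beta-\sigma_{\beta-1}$. We have $S_p=R_{3\ell}-\zeta^h$ for $p\le3\ell$, and $S_p=\zeta^hR_{3\ell}-\zeta^h$ for $3\ell<p\le k$. After multiplication by $\zeta^{\sigma_0}$, equation \eqref{eq:one} becomes
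\begin{equation}\label{eq:char}
\sum_{\beta=1}^6\Big(\zeta^{\sigma_{\beta-1}}g_\beta(v_\beta)+f_\beta(v_\beta)\big(\eta_\beta\zeta^{\sigma_3}-\zeta^h\zeta^{\sigma_0}\big)\Big)=0 .
\end{equation}
Here $\eta_\beta\in\{1,\zeta^h\}$, and $f_\beta$ is the sum of $\hat F_p(u_p)$ over the $p$ in block $\beta$. Also $g_\beta=\sum_{j=1}^\ell\hat y_{(\beta-1)\ell+j}\,\pi_j$, where $\pi_j$ is the product of the first $j$ functions $\rho$ of the block.

Expand \eqref{eq:char} in characters of $\mathbb Z_K^6$. The support of a character is the set of $i\in\{0,\dots,5\}$ for which it depends on $\sigma_i$.

\emph{The functions $\hat F_p$ vanish.} Since $f_\beta$ has mean zero, it is a combination of the functions $\zeta^{\nu(\sigma_\beta-\sigma_{\beta-1})}$ with $\nu\ne0$. A support of size three arises exactly when one of these is multiplied by $\zeta^{\sigma_r}$, where $r\in\{0,3\}$ and $r\not\equiv\beta-1,\beta \pmod 6$. The supports obtained are
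\[
\begin{array}{c|cccccc}
\beta&1&2&3&4&5&6\\\hline
r=0&&\{0,1,2\}&\{0,2,3\}&\{0,3,4\}&\{0,4,5\}&\\
r=3&\{0,1,3\}&\{1,2,3\}&&&\{3,4,5\}&\{0,3,5\}
\end{array}
\]
They are all different, and every $\beta$ occurs. Hence every Fourier coefficient of every $f_\beta$ is zero. The summands of $f_\beta$ have mean zero and depend on different digits, so all $\hat F_p$ vanish.

\emph{The numbers $\hat y_p$ vanish.} The frequency $\nu$ of $g_\beta$ contributes a multiple of $\zeta^{(1-\nu)\sigma_{\beta-1}+\nu\sigma_\beta}$. For $\nu\ne0,1$ this has support $\{\beta-1,\beta\}$ modulo $6$, and it occurs in no other remaining term. So $g_\beta$ lies in the span of $1$ and $\zeta^{v_\beta}=\pi_\ell$. The functions $1,\pi_1,\dots,\pi_\ell$ are linearly independent, because $\pi_j$ is the first of them to depend on the $j$th digit. Thus $\hat y_p=0$ unless $\ell$ divides $p$. What is left of \eqref{eq:char} is $\sum_{\beta=1}^6\hat y_{\beta\ell}\,\zeta^{\sigma_\beta}=0$, and these six functions are independent.
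\end{proof}

\subsection{The Differential at a Periodic Point}

Let $m\le K$. We solve Problem \ref{prob:imm} by letting the matrices $\m E_{s,p}$ tend to the identity. Many tangent vectors collide in the limit, so we replace them by difference quotients. The limits of these are independent by Lemma \ref{lem:key}.

\textbf{Step 1: Choosing a curve of periodic points}

Choose $\m U_s\in SO(n)$ for each $s$. Choose coefficients $\m\Lambda_{s,p}$ and skew-symmetric matrices $\m Z_{s,p}$, both of period $k$ in $p$. Let $\theta(\tau)$ be the periodic symmetric point with $\m U_{s,p}=\m U_s\exp(\tau\m Z_{s,p})$. Then
\[
\m E_{s,p}=\m I+\tau\m X_{s,p}+O(\tau^2),\qquad \m X_{s,p}=\m Z_{s,p+1}-\m Z_{s,p},
\]
and every coupling of trains $s<t$ has $\m Q=\m U_s^\top\m U_t+O(\tau)$. The matrices $\m X_{s,1},\dots,\m X_{s,k}$ are arbitrary skew-symmetric matrices with sum zero.

For a train $s$ and distinct $a,b\in[n]$, put
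\begin{equation}\label{eq:rho}
\rho_j(x)=\frac{\m\Lambda_{s,j}(a,a)\,(\m U_s^\top\m U_t)(a,x)}{\m\Lambda_{s,j}(b,b)\,(\m U_s^\top\m U_t)(b,x)},\qquad \xi_j=\m X_{s,j}(a,b),
\end{equation}
where $t$ is the $j$th train other than $s$. We impose three conditions:
\begin{enumerate}
\item No entry of $\m U_s^\top\m U_t$ vanishes, for $s\neq t$.
\item No off-diagonal entry of any $\m X_{s,p}$ vanishes.
\item For all $s,a,b$, the data \eqref{eq:rho} satisfy the conclusion of Lemma \ref{lem:key}.
\end{enumerate}
These are finitely many Zariski-open conditions on an irreducible variety, so it suffices to satisfy each one separately. This is clear for the first two.

For the third, fix $s,a,b$ and $\m U_s$. Let $\rho:[n]\to\R\setminus\{0\}$ take both signs. There are $w_x>0$ with $\sum_xw_x\rho(x)=0$, and then $(\sqrt{w_x}\rho(x))_x$ and $(\sqrt{w_x})_x$ are orthogonal. Suitable multiples of them are rows $a$ and $b$ of a matrix in $SO(n)$. Take this matrix for $\m U_s^\top\m U_t$, and correct the scalar factor with $\m\Lambda_{s,j}$. This gives $\rho_j=\rho$, and it can be done independently for each $j$. Hence the data \eqref{eq:rho} fill a set with nonempty interior, which contains generic points.

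\textbf{Step 2: Listing the tangent vectors}

View $\m G_m$ as a product of the three kinds of factors in \eqref{eq:gate}. Let $\m H_{s,p}$ be the product of all factors to the left of $\m E_{s,p}^{(s)}$. For a coupling $r$, let $\m H_r$ be the product of all factors to its left. Varying one parameter and multiplying on the right by $\m G_m^{-1}$ gives
\begin{align*}
&\m H_{s,p}\m Y^{(s)}\m H_{s,p}^{-1}&&\text{for }\delta\m E_{s,p}=\m Y\m E_{s,p},\\
&\m H_{s,p}\m\Gamma^{(s)}\m H_{s,p}^{-1}&&\text{for }\delta\m\Lambda_{s,p}=\m\Gamma\m\Lambda_{s,p},\\
&\m H_r\Diag_{st}(\m\Delta)\m H_r^{-1}&&\text{for }\delta\m Q=\m Y\m Q\text{ in a coupling $r$ of trains $s<t$}.
\end{align*}
Here $\m Y$ is skew-symmetric, $\m\Gamma$ is diagonal with first entry $0$, and $\m\Delta(x,y)=(\m Y\m Q)(x,y)/\m Q(x,y)$. We will use the following fact twice:
\begin{equation}\label{eq:add}
\text{if }\m\Delta(x,y)=\alpha_x+\alpha'_y\text{ for all }x,y,\text{ then }\m Y=0\text{ and }\m\Delta=0 .
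\end{equation}
Indeed, in that case $\m Y=\diag(\alpha)+\m Q\diag(\alpha')\m Q^\top$ is also symmetric.

\textbf{Step 3: Passing to the limit}

For $\tau\ne0$ we make an invertible change of basis in the tangent space. We keep the variations of all $\m E_{s,p}$, of the coefficients $\m\Lambda_{s,1}$, and of the matrices $\m Q$ in the first period. From each other coefficient variation we subtract the same variation at the previous carriage of the train, and divide by $\tau$. From each other variation of a matrix $\m Q$ we subtract the same variation one period earlier, and divide by $\tau$. By periodicity, these two variations have the same $\m\Delta$.

The differences are computed by the telescoping identity
\[
(\m F_1\cdots\m F_N)\m D(\m F_1\cdots\m F_N)^{-1}-\m D
=\sum_{j=1}^N(\m F_1\cdots\m F_{j-1})(\m F_j\m D\m F_j^{-1}-\m D)(\m F_1\cdots\m F_{j-1})^{-1}.
\]
For $\m D=\m\Gamma^{(s)}$ only the factors $\m E$ on train $s$ contribute. For $\m D=\Diag_{st}(\m\Delta)$ only those on trains $s$ and $t$ contribute. As $\tau\to0$, all the operators $\m H$ become diagonal, and the new tangent vectors converge to the following.
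\begin{enumerate}
\item[(i)] $\m H_{s,p}\m Y^{(s)}\m H_{s,p}^{-1}$, for $p\le mk$.
\item[(ii)] $\m H_{s,p}[\m X_{s,p},\m\Gamma]^{(s)}\m H_{s,p}^{-1}$, for $p<mk$.
\item[(iii)] For each coupling of $(s,p)$ and $(t,p')$ in the first $m-1$ periods,
\[
\sum_{q=p}^{p+k-1}\m H_{s,q}\big[\m X_{s,q}^{(s)},\Diag_{st}(\m\Delta)\big]\m H_{s,q}^{-1}
+\sum_{q=p'}^{p'+k-1}\m H_{t,q}\big[\m X_{t,q}^{(t)},\Diag_{st}(\m\Delta)\big]\m H_{t,q}^{-1}.
\]
\item[(iv)] $\m\Gamma^{(s)}$ for each $s$, and $\Diag_{st}(\m\Delta)$ for each pair $s<t$.
\end{enumerate}
Injectivity is an open condition, so it is enough to show that these limits satisfy no linear relation.

\textbf{Step 4: Independence of the limits}

Suppose that a sum of the operators (i)--(iv), each with its own $\m Y$, $\m\Gamma$ or $\m\Delta$, is zero. Those in (iv) are diagonal and the others have zero diagonal, so the two groups sum to zero separately.

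The first group gives $\sum_s\m\Gamma_s(x_s,x_s)+\sum_{s<t}\m\Delta_{st}(x_s,x_t)=0$ for all $x$. Fixing all coordinates except $x_s$ and $x_t$, we get $\m\Delta_{st}=0$ from \eqref{eq:add}. Each $\m\Gamma_s$ is then a scalar matrix, and hence zero.

For the second group, fix $s$ and $a\ne b$. Consider the entry whose row index has $a$ on train $s$, whose column index has $b$ there, and in which both indices equal $u\in[n]^k$ on the other trains. Terms in which $\m X$ or $\m Y$ acts on another train contribute nothing to it. Conjugation by $\m H_{s,p}$ multiplies this entry by $R_p(u)$, with $\rho$ as in \eqref{eq:rho}. We obtain
\begin{equation}\label{eq:entry}
\sum_{p=1}^{mk}y_pR_p(u)+\sum_{p=1}^{(m-1)k}F_p(u_p)S_p(u)=0,
\end{equation}
where
\[
y_p=\big(\m Y_{s,p}+[\m X_{s,p},\m\Gamma_{s,p}]\big)(a,b),\qquad F_p(x)=\m\Delta(b,x)-\m\Delta(a,x).
\]
Here $\m\Gamma_{s,mk}=0$, and $\m\Delta$ belongs to the coupling at $(s,p)$, written with the index of train $s$ first.

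Split each $F_p$ into its mean and a function of mean zero. The means contribute combinations of $R_1,\dots,R_{mk}$, which we move into the first sum. Lemma \ref{lem:key} shows that every $F_p$ is constant. This holds for all $s,a,b$, so every $\m\Delta$ has the form in \eqref{eq:add} and vanishes.

Now \eqref{eq:entry} and Lemma \ref{lem:key} give $y_p=0$ for all $s,a,b$, that is, $\m Y_{s,p}+[\m X_{s,p},\m\Gamma_{s,p}]=0$. The first summand is skew-symmetric and the second is symmetric, so both vanish. The $(a,b)$ entry of the second is $\m X_{s,p}(a,b)\big(\m\Gamma_{s,p}(b,b)-\m\Gamma_{s,p}(a,a)\big)$. By condition 2, $\m\Gamma_{s,p}$ is a scalar matrix, and hence zero.

The relation is therefore trivial. Taking $\theta(\tau)$ with $\tau\ne0$ small, we have proved the following.

\begin{theorem}\label{thm:strip}
For every $n\ge2$, $\ell\ge1$ and $1\le m\le n^\ell$, there is a periodic symmetric point of $\Theta_m$ at which the differential of $\m G_m$ is injective.
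\end{theorem}

\section{Orthogonal Decomposition of Arbitrary Tensors}\label{sec:all}

It takes no extra work to treat subspaces of tensors, and we will need them in Section \ref{sec:app}.

\begin{problem}\label{prob:all}
Let $\m A:(\R^n)^{\otimes\ell}\to(\R^n)^{\otimes d}$ be a linear map whose image $L$ has dimension $D\ge1$. Find a diagram with about $D/c$ vertices that decomposes every tensor in $L$.
\end{problem}

\subsection{The Construction}\label{sec:constr}

\textbf{Step 1: Choosing the strip}

Let $k,W,K$ be as in Section \ref{sec:strip}, and let $m\ge1$ be least with $(mk-1)Wc\ge D$. The strip of length $m$ has
\[
mkW\le D/c+W^2
\]
carriages. Since $((K-1)k-1)Wc\ge70(K-1)\ge K\ge D$, we have $m+1\le K$. Apply Theorem \ref{thm:strip} with length $m+1$. Let $\theta_0$ be the parameters of one period of the resulting point, let $\m P=\m G_1(\theta_0)$, and put $\theta^*=(\theta_0,\dots,\theta_0)\in\Theta_m$.

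We work in $\Theta_m$ if general carriages are allowed, and in the submanifold $\Theta_m^{\rm sym}$ through $\theta^*$ otherwise. This manifold has dimension at least $(mk-1)Wc\ge D$. It has the following coordinates near $\theta^*$. Write each free orthogonal matrix as $(\m I+\m Y)(\m I-\m Y)^{-1}$ times its value at $\theta^*$, with $\m Y$ skew-symmetric. Write each free coefficient as its value at $\theta^*$ plus an increment. Keep any $D$ of these coordinates and set the others to zero. We get an immersion $\m w\mapsto\theta(\m w)$ near $0\in\R^D$, with $\theta(0)=\theta^*$.

\textbf{Step 2: Sending the periodic point to zero}

Define
\[
\Psi(\theta)=\m P\,\m G_m(\theta)-\m G_m(\theta)\,\m P=\m G_{m+1}(\theta_0,\theta)-\m G_{m+1}(\theta,\theta_0).
\]
Since $\m G_m(\theta^*)=\m P^m$, we have $\Psi(\theta^*)=0$. Let $(\delta_1,\dots,\delta_m)$ be a tangent vector at $\theta^*$, with one component per period. Both terms on the right are differentiated at the same point of $\Theta_{m+1}$, so
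\[
d\Psi(\delta_1,\dots,\delta_m)=d\m G_{m+1}(-\delta_1,\ \delta_1-\delta_2,\ \dots,\ \delta_{m-1}-\delta_m,\ \delta_m).
\]
By Theorem \ref{thm:strip}, this vanishes only if all $\delta_i$ do. Hence the Jacobian $\m J\in\R^{n^{2W}\times D}$ of $\m w\mapsto\Psi(\theta(\m w))$ at $0$ has rank $D$.

\textbf{Step 3: Mapping onto $L$}

Let $\m A_0$ consist of $D$ independent rows of $\m A$. By Lemma \ref{lem:V} with $f=2W$, there is an $\omega$ for which $\m A_0\m V_\omega\m J$ is invertible. Regard $\Psi$ as a vector of length $n^{2W}$ and put
\[
\Phi(\m w)=\m A\,\m V_\omega\,\Psi(\theta(\m w))\in L .
\]
Then $\Phi(0)=0$, and the differential of $\Phi$ at $0$ is an isomorphism from $\R^D$ to $L$. By the inverse function theorem, the image of $\Phi$ contains a neighbourhood of $0$ in $L$. So every $\mathcal T\in L$ can be written as
\begin{equation}\label{eq:final}
\mathcal T=\kappa\,\Phi(\m w),\qquad\kappa>0 .
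\end{equation}

\textbf{Step 4: Counting the carriages}

The operator $\m P$ is a network of $O(W^2)$ copy tensors and matrices. The linear map $\m G\mapsto\m P\m G-\m G\m P$ is a difference of two $4W$-tensors, each consisting of $\m P$ and $W$ identity matrices. By Lemma \ref{lem:sum} it has cost $O(W^2)$. By Lemma \ref{lem:V}, the map $\m V_\omega$ has cost $O(\ell W)$. In the symmetric case we also undo the fixed change of basis $\m U$ of Section \ref{sec:def}, at cost $O(W)$.

Attach networks for these maps and for $\m A$ to the $2W$ dangling edges of the strip, and absorb $\kappa$ into one carriage of the strip. The contraction is \eqref{eq:final}. The strip is used only once, and nothing outside it depends on $\mathcal T$. This solves Problem \ref{prob:all}.

\begin{theorem}\label{thm:sub}
Let $\m A:(\R^n)^{\otimes\ell}\to(\R^n)^{\otimes d}$ be a linear map of rank $D\geq1$. There is a diagram with at most
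\[
D/c_n+\cost(\m A)+O(\ell^2)
\]
vertices that decomposes every tensor in the image of $\m A$. The same holds for symmetric carriages, with $c_n^{\rm sym}$ in place of $c_n$.
\end{theorem}

Taking $\ell=d$ and $\m A=\m I$, and comparing with Lemma \ref{lem:lower}, we arrive at the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all $n\ge2$ and $d\ge3$,
\begin{align*}
-\frac d3-1&\le N(n,d)-\frac{4n^d}{(n-1)(3n+4)}\le Cd^2,\\
-\frac d3-1&\le N^{\rm sym}(n,d)-\frac{2n^d}{(n-1)(n+2)}\le Cd^2 .
\end{align*}
The lower bounds hold for almost every individual tensor, even if the diagram may depend on the tensor and limits of networks are allowed.
\end{theorem}

\subsection{Computing the Decomposition}\label{sec:alg}

Let $\ell=d$, $\m A=\m I$ and $D=n^d$. All the matrices $\m G_m$, $\m J$ and $\m V_\omega$ have at most $n^{2W}=n^{12d+2}$ rows and columns, which is polynomial in $D$.

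We first choose $\theta_0$ and $\omega$. Parametrize the bases $\m U_{s,p}$ of one period by Cayley transforms $(\m I+\m Y)(\m I-\m Y)^{-1}$, which are dense in $SO(n)$. By Step 2, some maximal minor of $\m J$ is a nonzero rational function of these parameters and the coefficients. Its degree is polynomial in $D$. By the Schwartz--Zippel lemma \cite{Schwartz}, random integers with $O(\log D)$ bits give $\operatorname{rank}\m J=D$ with probability at least $1/2$, and the rank can be checked. The polynomial in Lemma \ref{lem:V} has degree at most $D(D+n^{2W})$. Trying $\omega=1,2,\dots$ therefore finds an invertible $\m B=\m V_\omega\m J$ in polynomial time.

The matrices $\m B$ and $\m B^{-1}$ are rational, of polynomial bit length. The map $\phi=\m B^{-1}\Phi$ satisfies $\phi(0)=0$ and $d\phi(0)=\m I$. For skew-symmetric $\m Y$ we have $\|(\m I-\m Y)^{-1}\|\le1$, so the first two derivatives of the Cayley transform are bounded. The product rule then gives a computable $\mu\ge1$, with $\log\mu$ polynomial in $D$, such that
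\begin{equation}\label{eq:mu}
\|d\phi(\m w)-\m I\|\le\mu\|\m w\|\qquad\text{for }\|\m w\|\le1 .
\end{equation}

Put $r=1/(2\mu)$, and choose $\kappa>0$ with $\kappa\ge8\mu\|\m B^{-1}\mathcal T\|$. On the ball $\|\m w\|\le r$, the map
\[
\m w\longmapsto\m w-\phi(\m w)+\m B^{-1}\mathcal T/\kappa
\]
has Lipschitz constant at most $1/2$, and its values have norm at most $3r/4$. So \eqref{eq:final} has exactly one solution in this ball, and each iteration halves the distance to it. Rounding the iterates with error at most $2^{-b-2}r$ keeps them in the ball, and adds at most $2^{-b-1}r$ to the final error. The procedure is given in Algorithm \ref{alg}, and we have shown the following.

\begin{theorem}\label{thm:alg}
Let $\mathcal T\in(\R^n)^{\otimes d}$ be rational. Algorithm \ref{alg} returns $\kappa$ and, to within $2^{-b}$, the unique $\m w$ with $\|\m w\|\le r$ and $\mathcal T=\kappa\Phi(\m w)$. Its expected running time is polynomial in $n^d$, $b$, and the bit length of $\mathcal T$.
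\end{theorem}

The carriages of the strip are read off from $\theta(\m w)$. The other carriages are computed once for each $(n,d)$, by factoring $O(d^2)$ matrices of size $n\times n$ as in Lemma \ref{lem:sum}.

\begin{algorithm}[h]
\caption{Orthogonal Network Decomposition of an Arbitrary Tensor}\label{alg}
\textbf{Input:} $\mathcal T\in(\R^n)^{\otimes d}$ and a precision $b$

\textbf{Output:} The scalar $\kappa$ and the coordinates $\m w$ of the strip
\begin{algorithmic}[1]
\State $m\gets$ the length from Step 1 of Section \ref{sec:constr}, with $\ell=d$ and $D=n^d$
\Repeat
\State $\theta_0\gets$ a random rational symmetric period
\State $\m J\gets$ the Jacobian of $\m w\mapsto\Psi(\theta(\m w))$ at $0$
\Until{$\operatorname{rank}\m J=D$}
\State $\omega\gets$ the least positive integer for which $\m B=\m V_\omega\m J$ is invertible
\State $\mu\gets$ an integer bound as in \eqref{eq:mu}
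\State $\kappa\gets1+8\mu\|\m B^{-1}\mathcal T\|_1$, \ $\m w\gets0$
\For{$i=1,\dots,b$}
\State $\m w\gets\m w-\m B^{-1}(\Phi(\m w)-\mathcal T/\kappa)$, rounded
\EndFor
\State \textbf{return} $\kappa,\m w$
\end{algorithmic}
\end{algorithm}

\subsection{Remarks}\label{sec:remarks}

The strip has no loops or parallel edges. Inserting two identity matrices, built as in Lemma \ref{lem:sum}, into every edge outside the strip makes the whole graph simple. In Theorem \ref{thm:main} this changes only $C$. By \eqref{eq:count}, our networks have $n^d+O(d^2n^2)$ parameters. Vertices of other degrees or edges of other dimensions could therefore save at most $O(d^2n^2)$ parameters.

The uniqueness in Theorem \ref{thm:alg} is that of a normal form: $\kappa$ and the carriages outside the strip are fixed, and $\m w$ is small. Some normalization is unavoidable. Suppose that a diagram with $N$ general carriages decomposes all 3-tensors. If the number \eqref{eq:count} exceeds $n^3$, then by Sard's theorem almost every tensor arises from a continuum of the parameter values counted there. Equality means $N(3n+4)=4n^2+n+4$, which forces $3n+4$ to divide $88$. Since $N$ must be odd, this leaves only $(n,N)=(6,7)$.

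The results are theoretical. The constant $C$ and the exponent of the running time are large. Our bound on $\kappa$ is exponential in a power of $n^d$, and we make no claim of numerical stability.

\subsection{Applications}\label{sec:app}

\textbf{Symmetric tensors.} Let $\Sigma_j$ be the sum of all permutations of the first $j$ modes. We use Jucys' factorization \cite{Jucys}
\[
\Sigma_j=\Sigma_{j-1}\prod_{i=1}^{j-1}\Big(1+\frac{(i\;j)}{j-i}\Big).
\]
To verify it, note that $\Sigma_{j-1}(i\;j)(i'\;j)=\Sigma_{j-1}(i\;j)$ for distinct $i,i'<j$. By induction, the right side truncated after $q$ factors is $\Sigma_{j-1}\big(1+\frac1{j-q}\sum_{i\le q}(i\;j)\big)$, and for $q=j-1$ this is $\Sigma_j$.

Each factor acts on two modes and has cost $O(1)$ by Lemma \ref{lem:sum}, so $\cost(\Sigma_d)=O(d^2)$. By Theorem \ref{thm:sub} and Lemma \ref{lem:lower}, the smallest diagram that decomposes all symmetric $d$-tensors has
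\[
\frac1c\binom{n+d-1}d+O(d^2)
\]
vertices. In particular, every real cubic form in $n$ variables is a network of $n/3+O(1)$ symmetric odeco tensors, and this is optimal up to the $O(1)$ term.

\textbf{Arbitrary tensor networks.} Consider a tensor network on any graph, with unrestricted cores, arbitrary bond dimensions, and dangling edges of dimension $n$. Replace each bond of dimension $R\ge2$ by $e=\lceil\log_nR\rceil$ edges of dimension $n$, padding the cores with zeros. Suppose that the core at $v$ originally had $D_v$ entries and now has $\ell_v$ modes.

Within one bond, the projection onto the indices $z<R$ is a sum of at most $e$ Kronecker products of diagonal matrices. Indeed, it is the identity if $R=n^e$, and otherwise we split according to the leading digit in which $z$ and $R$ differ. It therefore has cost $O(e^2)$. So the padded cores at $v$ form the image of a map of rank $D_v$ and cost $O(\ell_v^2)$. Applying Theorem \ref{thm:sub} at every vertex gives a single diagram with at most
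\[
\sum_v\Big(\frac{D_v}c+O(\ell_v^2)\Big)
\]
vertices that decomposes every tensor represented by the original network. Thus tensor trains, tensor rings and Tucker decompositions can all be made orthogonal, at a price of $O(\ell_v^2n^2)$ additional parameters per core.

\section{Conclusion and Future Work}\label{sec:end}

We have shown that orthogonal tensor networks decompose all real tensors with the number of carriages predicted by counting parameters, up to an additive $O(d^2)$ (Theorem \ref{thm:main}), and that the decomposition can be found in polynomial time (Theorem \ref{thm:alg}). Several questions remain.

The error term comes mainly from the carriages outside the strip, whose parameters we do not use.

\begin{problem}
Apart from small exceptions, is $N(n,d)$ the least $N\equiv d\pmod 2$ for which \eqref{eq:count} is at least $n^d$? Can planar diagrams attain the bound of Theorem \ref{thm:main}?
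\end{problem}

Our construction relies on cancellation in the commutator, while the singular value decomposition involves none.

\begin{problem}
Is there a network with $(1+o(1))n^d/c_n$ carriages in which every tensor has a decomposition whose sensitivity to perturbations of the carriages is polynomial in $n^d$?
\end{problem}

Finally, Section \ref{sec:remarks} shows that a diagram which decomposes every 3-tensor can almost never do so uniquely. This leaves room for uniqueness just below the threshold.

\begin{problem}
Is there a diagram with $n^d/c_n-O(d^2)$ vertices whose generic contraction determines all of its carriages, up to scaling and orthogonal changes of basis on the inner edges?
\end{problem}

\end{document}
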